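# The bias of the kernel cross-periodogram from a single time shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependence between two stationary series of arbitrary objects can be measured by the Hilbert-Schmidt norm of their Kernel Cross-Spectral Density (KCSD) operator. The main theorem of Besserve, Logothetis and Schölkopf gives the asymptotic bias incurred when the square of this norm is estimated from a windowed periodogram. We give a short, self-contained proof. One term in the calculation is usually treated by expanding it over time lags and estimating an oscillatory sum. We observe instead that a time shift leaves this term unchanged and also, up to a small error, multiplies it by a number different from one. The term must therefore tend to zero. The proof needs weaker summability assumptions than the original, and it also covers complex kernels and empirical centering.

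## 1 Introduction

Positive definite kernels turn questions about independence into questions about covariance operators [5]. For time series, the relevant object is the Fourier series of the lagged cross-covariance operators, the KCSD $\mathbf S_{12}(\nu)$ introduced in [2]. Besserve, Logothetis and Schölkopf [3] built independence tests on its periodogram estimate $\mathbf P^T_{12}(\nu)$. Their main result [3, Theorem 6] is that

$$\mathbb E\|\mathbf P^T_{12}(\nu)\|_{HS}^2\longrightarrow\|\mathbf S_{12}(\nu)\|_{HS}^2+\operatorname{Tr}\mathbf S_{11}(\nu)\operatorname{Tr}\mathbf S_{22}(\nu),\qquad \nu\not\equiv0\pmod{1/2}.$$

Their proof inserts a lemma on cumulant operators into a sum over four time indices, which splits into four such sums. Three of these are approximated using a lemma on windows. One of the three oscillates, and is removed by a discrete Riemann-Lebesgue lemma, itself deduced from the continuous one by approximation with step functions.

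The most economical earlier method that we know for formulas of this type is Brillinger's [4, Section 4.3 and Theorem 5.2.8]. It applies the definition of the fourth cumulant directly to the Fourier sums. It then uses an expansion theorem for their second and fourth cumulants, together with the decay of the Fourier transform of the squared window (see also [1, Section 4]). Panaretos and Tavakoli [7, Theorem 2.7] give a version for function-valued series, without a window and at Fourier frequencies. That result, like the recent work [9], assumes that the cumulants are summable in norm, whereas [3] constrains only their traces.

In this paper we keep Brillinger's first step, but need neither the expansion theorem nor any estimate of an oscillatory sum. Advancing time by one step multiplies each Fourier sum by approximately $z=e^{2\pi\mathbf i\nu}$. The expected product $\mathbf R$ of two such sums therefore satisfies $\mathbf R\approx z^2\mathbf R$, and is small when $z^2\neq1$. This is a finite-sample form of the classical link between stationarity and circularity of Fourier components (see Picinbono [8]). The remaining terms require only dominated convergence and the triangle inequality. Section 3 proves Theorems 5, 6 and 7 and Corollary 8 of [3] in this way, without using any result from the works cited.

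## 2 Background and notations

**Time series in feature space**

Consider a stationary bivariate time series, mapped by two real or complex kernels into separable reproducing kernel Hilbert spaces. Let $X_t$ and $Y_t$ be the two images minus their mean elements. They are assumed square integrable, and we write $\|A\|_{L^2}=(\mathbb E\|A\|^2)^{1/2}$.

We fix orthonormal bases and regard elements of both spaces as complex column vectors $x=(x^p)$ and $y=(y^q)$. The matrices $xy^*=(x^p\overline{y^q})$ and $xy^\top=(x^py^q)$ both have Hilbert-Schmidt norm $\|x\|\|y\|$. The Cauchy-Schwarz inequality thus gives, for random vectors $A$ and $B$,

$$\|\mathbb E[AB^\top]\|_{HS}\le\|A\|_{L^2}\|B\|_{L^2}.\tag{1}$$

**Covariances and spectral densities**

Put $\mathbf C_{12}(k)=\mathbb E[X_kY_0^*]$, $\mathbf C_{11}(k)=\mathbb E[X_kX_0^*]$ and $\mathbf C_{22}(k)=\mathbb E[Y_kY_0^*]$. For a fixed frequency $\nu$ and $z=e^{2\pi\mathbf i\nu}$, let

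$$\mathbf S_{12}(\nu)=\sum_{k\in\mathbb Z}z^{-k}\mathbf C_{12}(k),\qquad \operatorname{Tr}\mathbf S_{ii}(\nu)=\sum_{k\in\mathbb Z}z^{-k}\operatorname{Tr}\mathbf C_{ii}(k).\tag{2}$$

The trace is taken term by term, as it is in the proof in [3]. Section 4 shows that this reading is necessary.

**Fourth order cumulants**

For centered scalar variables, the fourth cumulant is the multilinear expression

$$\kappa(A,B,C,D)=\mathbb E[ABCD]-\mathbb E[AB]\,\mathbb E[CD]-\mathbb E[AC]\,\mathbb E[BD]-\mathbb E[AD]\,\mathbb E[BC].\tag{3}$$

The quadricumulant operator of [3] enters only through its trace, which in our bases is

$$\operatorname{Tr}\mathcal K_{12}(k,l,m)=\sum_{p,q}\kappa\big(X_k^p,\overline{Y_l^q},\overline{X_m^p},Y_0^q\big).$$

A scalar cumulant of this kind is also used in [6]. For real kernels the bars can be ignored. As in [3], the existence of these quantities is part of the hypothesis; finite fourth moments of $\|X_0\|$ and $\|Y_0\|$ suffice. We assume throughout that

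$$\sum_k\|\mathbf C_{12}(k)\|_{HS}<\infty,\qquad \sum_k|\operatorname{Tr}\mathbf C_{ii}(k)|<\infty\ \ (i=1,2),\qquad \sum_{k,l,m}|\operatorname{Tr}\mathcal K_{12}(k,l,m)|<\infty.\tag{4}$$

In [3] the first two sums carry an additional factor $|k|$. The second is printed there without a modulus, and the supplementary information covers that reading too.

## 3 Moments of the kernel periodogram

**The Fourier weights**

Let $w$ be a real window of bounded variation on $[0,1]$, with $\|w\|^2=\int_0^1w^2>0$. Set

$$a_t=\frac{w(t/T)\,z^{-t}}{\sqrt T\,\|w\|}\quad\text{for }1\le t\le T,\qquad a_t=0\quad\text{otherwise}.$$

The periodogram is

$$\mathbf P^T_{12}(\nu)=UV^*,\qquad\text{where}\quad U=\sum_ta_tX_t,\quad V=\sum_ta_tY_t.$$

Apart from their support, we use only three properties of the weights as $T\to\infty$:

$$\sum_t|a_t|^2\to1,\qquad \max_t|a_t|=O(T^{-1/2}),\qquad \sum_t|a_{t-1}-za_t|=O(T^{-1/2}).\tag{5}$$

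The first is the convergence of the Riemann sums of $w^2$. The second holds because $w$ is bounded. The sum in the third is at most $(\mathrm{TV}(w)+2\sup|w|)/(\sqrt T\|w\|)$, where $\mathrm{TV}$ denotes total variation.

**Mean of the periodogram**

We start with the second moments, grouped by lag in the usual way. The first limit below contains [3, Theorem 5].

**Theorem 1.** *For every $\nu$,*

$$\mathbb E\,\mathbf P^T_{12}(\nu)\to\mathbf S_{12}(\nu)\ \text{ in Hilbert-Schmidt norm},\qquad \mathbb E\|U\|^2\to\operatorname{Tr}\mathbf S_{11}(\nu),\qquad \mathbb E\|V\|^2\to\operatorname{Tr}\mathbf S_{22}(\nu).$$

*Proof.* With $r(k)=\sum_ta_{t+k}\bar a_t$, the three expectations are

$$\sum_kr(k)\mathbf C_{12}(k),\qquad\sum_kr(k)\operatorname{Tr}\mathbf C_{11}(k),\qquad\sum_kr(k)\operatorname{Tr}\mathbf C_{22}(k).$$

By (5), $r(0)\to1$ and, uniformly in $k$,

$$r(k-1)-z\,r(k)=\sum_t(a_{t+k-1}-za_{t+k})\,\bar a_t=O(1/T).\tag{6}$$

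Hence $r(k)\to z^{-k}$ for each $k$. Since $|r(k)|\le r(0)$ by Cauchy-Schwarz, (4) allows us to pass to the limit term by term. $\square$

**Bias of the squared norm**

We now prove the main theorem, [3, Theorem 6].

**Theorem 2.** *For $\nu\not\equiv0\pmod{1/2}$,*

$$\lim_{T\to\infty}\mathbb E\|\mathbf P^T_{12}(\nu)\|_{HS}^2=\|\mathbf S_{12}(\nu)\|_{HS}^2+\operatorname{Tr}\mathbf S_{11}(\nu)\operatorname{Tr}\mathbf S_{22}(\nu).$$

*Proof.* Write (3) for $(U^p,\overline{V^q},\overline{U^p},V^q)$ and sum over $p,q$. All terms but the cumulant are nonnegative, and the cumulant expands as a finite sum by multilinearity. We obtain

$$\mathbb E\|UV^*\|_{HS}^2=\|\mathbb E[UV^*]\|_{HS}^2+\mathbb E\|U\|^2\,\mathbb E\|V\|^2+\|\mathbf R\|_{HS}^2+Q,\tag{7}$$

where

$$\mathbf R=\mathbb E[UV^\top],\qquad Q=\sum_{k,l,m}\operatorname{Tr}\mathcal K_{12}(k,l,m)\sum_{t=1}^Ta_{t+k}\bar a_{t+l}\bar a_{t+m}a_t.$$

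By Theorem 1, the first two terms on the right of (7) give the claimed limit. The inner sum in $Q$ has modulus at most $T\max_t|a_t|^4=O(1/T)$, so $Q\to0$ by (4).

To see that $\mathbf R\to0$, advance time by one step: let $U'=\sum_ta_tX_{t+1}$ and $V'=\sum_ta_tY_{t+1}$. Then $U'-zU=\sum_t(a_{t-1}-za_t)X_t$, and likewise for $V$. By (5) and the triangle inequality, both $\|U'-zU\|_{L^2}$ and $\|V'-zV\|_{L^2}$ are $O(T^{-1/2})$. Stationarity gives $\mathbb E[U'V'^\top]=\mathbf R$, so

$$(1-z^2)\,\mathbf R=\mathbb E\big[(U'-zU)V'^\top\big]+z\,\mathbb E\big[U(V'-zV)^\top\big].\tag{8}$$

The norms $\|U\|_{L^2}$ and $\|V'\|_{L^2}=\|V\|_{L^2}$ are bounded, by Theorem 1. By (1), the right side of (8) therefore has Hilbert-Schmidt norm $O(T^{-1/2})$. Since $z^2\ne1$, we conclude that $\|\mathbf R\|_{HS}\to0$. $\square$

The matrix $\mathbf R$ was never expanded over lags, so no decay of $\mathbb E[X_kY_0^\top]$ was needed. This is why the proof applies unchanged to complex kernels, for which these matrices are not determined by $\mathbf C_{12}$.

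**Independent trials and empirical centering**

Theorem 7 and Corollary 8 of [3] need no fourth order calculation.

**Corollary 3.** *Let $\mathbf P^T_{12}$ and $\mathbf P^T_{34}$ be the periodograms of two independent bivariate series, mapped by the same pair of kernels and both satisfying (4). For every $\nu$,*

$$\mathbb E\langle\mathbf P^T_{12}(\nu),\mathbf P^T_{34}(\nu)\rangle_{HS}\to\langle\mathbf S_{12}(\nu),\mathbf S_{34}(\nu)\rangle_{HS}.$$

*For two independent copies of one series, the limit is $\|\mathbf S_{12}(\nu)\|_{HS}^2$.*

*Proof.* By independence, the expectation equals $\langle\mathbb E\mathbf P^T_{12}(\nu),\mathbb E\mathbf P^T_{34}(\nu)\rangle_{HS}$. Apply Theorem 1. $\square$

In practice the mean elements are estimated from the sample. It is stated without proof in [3] that this does not affect the limit, and (5) makes it easy to check.

**Corollary 4.** *For $\nu\not\equiv0\pmod{1/2}$, the three results above also hold when each series is centered by its empirical mean over $1\le t\le T$.*

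*Proof.* Empirical centering replaces $a_t$ by $a_t-T^{-1}\sum_sa_s$ for $1\le t\le T$. The $\ell^1$ norm of this change is

$$\Big|\sum_sa_s\Big|=\frac1{|1-z|}\Big|\sum_s(a_{s-1}-za_s)\Big|=O(T^{-1/2}).$$

Its $\ell^2$ and $\ell^\infty$ norms are no larger, so the new weights still satisfy (5). $\square$

## 4 Examples

The following two examples concern the formulation of Theorem 2 and play no part in its proof.

**The excluded frequencies**

Take real kernels and $z=\pm1$. Then $U$ and $V$ are real, so $\mathbf R=\mathbb E[UV^*]$. By (7), the limit becomes

$$2\|\mathbf S_{12}(\nu)\|_{HS}^2+\operatorname{Tr}\mathbf S_{11}(\nu)\operatorname{Tr}\mathbf S_{22}(\nu).$$

Thus the condition $z^2\neq1$ cannot be dropped.

**The termwise trace**

If $\sum_k\mathbf C_{ii}(k)z^{-k}$ converges in trace norm, the trace of its sum agrees with (2). Convergence in Hilbert-Schmidt norm is not enough. For $n\geq0$, let

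$$f_n(\nu)=\cos^2(2\pi\nu)\sin^{2n}(2\pi\nu).$$

These trigonometric polynomials sum to $1$ on $[0,1]$, except at $1/4$ and $3/4$, where they all vanish. Let the coordinates of $X_t$ be independent centered stationary real Gaussian series, arranged in blocks. Block $n$ consists of $4^n$ coordinates with spectral density $4^{-n}f_n$. Let $Y_t$ be an independent scalar standard Gaussian white noise, and use linear kernels.

Then $\operatorname{Tr}\mathbf C_{ii}(k)$ equals $1$ for $k=0$ and $0$ otherwise, while $\mathbf C_{12}$ and all fourth cumulants vanish. The assumptions of [3] hold, and $\mathbb E\|\mathbf P^T_{12}(1/4)\|_{HS}^2=r(0)^2\to1$, in agreement with Theorem 2.

Block $n$ of $\mathbf C_{11}(k)$ has Hilbert-Schmidt norm at most $2^{-n}$ and vanishes for $|k|>2n+2$. Hence $\sum_k\mathbf C_{11}(k)z^{-k}$ converges absolutely in that norm. At $\nu=1/4$ its sum is the zero operator, so taking the trace after summation would wrongly predict the limit $0$.

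## 5 Conclusion

The bias formula for the kernel periodogram follows from the definition of the fourth cumulant, dominated convergence and the shift identity (8). The window and the frequency enter only through (5) and the condition $z^2\ne1$. The same proof therefore applies to any weights on $\{1,\dots,T\}$ with these properties, including those produced by empirical centering.

## Supplementary information

**Conditionally convergent traces**

We have read the hypothesis $\sum_k|k|\operatorname{Tr}\mathbf C_{ii}(k)<+\infty$ of [3] as absolute convergence. Suppose that only conditional convergence is meant. We still have $k\operatorname{Tr}\mathbf C_{ii}(k)\to0$ as $|k|\to\infty$.

By (6), $r(k)=z^{-k}r(0)+O(|k|/T)$ uniformly in $k$. Also $r(k)=0$ for $|k|\ge T$. Therefore

$$\sum_kr(k)\operatorname{Tr}\mathbf C_{ii}(k)=r(0)\sum_{|k|<T}z^{-k}\operatorname{Tr}\mathbf C_{ii}(k)+O\Big(\frac1T\sum_{|k|<T}\big|k\operatorname{Tr}\mathbf C_{ii}(k)\big|\Big).$$

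The error tends to zero, because averages of a null sequence do. Theorem 1 thus holds at every frequency where the traces in (2) exist, that is, wherever its statement has a meaning. The second condition in (4) was used only in Theorem 1, so the other results follow as before.
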